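\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Restatement}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\cX{\mathcal{X}}\def\cY{\mathcal{Y}}\def\cH{\mathcal{H}}
\def\cD{\mathcal{D}}\def\cF{\mathcal{F}}
\def\Ex{\mathbf{E}}\def\eps{\varepsilon}
\def\hP{\widehat{P}}\def\hR{\widehat{R}}

\title{Certifying Individual Fairness without Bounding the Dual Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Yurochkin and Sun's theorem that the SenSeI fair regularizer generalizes. The existing argument confines a Lagrange multiplier to a bounded interval and then uses Lipschitz continuity in the multiplier. We show that both steps can be dropped. The dual functions decrease pointwise in the multiplier, so two of them are close on the sample whenever their sample means are close. This recovers the theorem with its original constants. It also gives a bound that holds for all transport budgets at once and depends on neither the budget nor the diameter of the input space.
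\end{abstract}

\section{Introduction}

A machine learning model is individually fair if it gives similar outputs to similar people \citep{dwork}. \citet{sensei} measure departures from this requirement with a transport-based regularizer $R$, and their algorithm SenSeI penalizes its empirical version $\hR$. Their main guarantee (their Theorem 3.1) says that $\hR-R$ is $O(n^{-1/2})$ uniformly over the model class. A small value of $\hR$ therefore certifies fairness, even on the data used for training.

Their proof writes $R$ as a minimum over a multiplier $\lambda\ge0$. The obstacle is that $\lambda$ ranges over a half-line, and they identify their bound on the optimal $\lambda$ as the main new step of the argument. This paper removes the need for that step. Our contributions are:
\begin{enumerate}
\item we cover the dual functions for all $\lambda\ge0$ at once, by sorting them according to their sample means;
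\item we deduce the theorem of Yurochkin and Sun in full, with no bound on the multiplier, no Lipschitz estimate in the multiplier, and no infinite-dimensional duality theorem;
\item we obtain from the same argument a bound that is uniform in the transport budget and allows unbounded input spaces.
\end{enumerate}

\section{The fair regularizer and its dual}
\label{sec:setting}

\subsection{Distributional individual fairness}

The input space $\cX$ is Polish and carries a Borel cost $d_\cX:\cX\times\cX\to[0,\infty)$ with $d_\cX(x,x)=0$. In \citet{sensei}, $d_\cX$ is the metric of $\cX$. The output space $(\cY,d_\cY)$ is a metric space of finite diameter $D_\cY$. For each model $h:\cX\to\cY$ in a class $\cH$, we assume that
\[
d_h(x,x')\triangleq d_\cY(h(x),h(x'))
\]
is Borel. A \emph{plan} for a distribution $Q$ on $\cX$ is a distribution $\Pi$ on $\cX\times\cX$ with first marginal $Q$. Its \emph{cost} is $\Ex_\Pi[d_\cX]$.

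\begin{definition}[\citealp{sensei}]
The fair regularizer with budget $\eps$ is
\[
R_\eps(h;Q)\triangleq\sup\big\{\Ex_\Pi[d_h]\;:\;\Pi\text{ is a plan for }Q\text{ of cost at most }\eps\big\}.
\]
When the inputs have law $P_X$, a model $h$ is $(\eps,\delta)$-distributionally individually fair if $R_\eps(h;P_X)\le\delta$.
\end{definition}

The regularizer has a known dual form, which we reprove in Appendix~\ref{sec:dualproof}.

\begin{lemma}[dual form]
\label{lem:dual}
For every $Q$, $h$ and $\eps>0$,
\[
R_\eps(h;Q)=\min_{\lambda\ge0}\big\{\lambda\eps+\Ex_Q[r_\lambda(h,X)]\big\},\qquad
r_\lambda(h,x)\triangleq\sup_{x'\in\cX}\big\{d_h(x,x')-\lambda d_\cX(x,x')\big\}.
\]
\end{lemma}

\subsection{Lipschitz continuity versus monotonicity}
\label{sec:versus}

Let $D_\cX\triangleq\sup_{x,x'}d_\cX(x,x')$. Yurochkin and Sun show that the population and empirical multipliers lie in $[0,D_\cY/\eps]$, and that $r_\lambda$ is $D_\cX$-Lipschitz in $\lambda$. They then place a grid on this interval, which produces the term $D_\cX D_\cY/\eps$ in their bound. As long as the dual functions are covered in the uniform norm, some restriction of this kind is needed.

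\begin{example}
Let $\cX=\cY=[0,1]$ with the usual distance, and let $h(x)=1\{x=0\}$. Then $r_\lambda(h,x)=(1-\lambda x)_+$ for $x>0$. If $\lambda'\ge2\lambda\ge2$, then $r_\lambda$ and $r_{\lambda'}$ differ by at least $\frac12$ at $x=1/\lambda'$. Thus the dual functions of this single model are not totally bounded in the uniform norm.
\end{example}

Dudley's inequality, however, only asks for a cover in mean square on the sample, and there the obstacle disappears. As $\lambda$ runs over $[0,\infty)$, each value $r_\lambda(h,X_i)$ moves downward inside $[0,D_\cY]$. It travels a distance of at most $D_\cY$, however fast it moves and however long it takes. Lemma~\ref{lem:cover} turns this observation into a cover.

\subsection{Related work}

Three lines of work bear on the proof. The first is duality for transport-based robust optimization \citep{blanchet,gao}. \citet{sensei} derive their dual form from infinite-dimensional Lagrange duality and the theory of normal integrands. \citet{zhang} showed that concavity of the value in the budget, together with measurable selection, is enough. Our proof of Lemma~\ref{lem:dual} is their argument, phrased with a supporting line in place of the Legendre transform.

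The second line uses the dual form to prove uniform convergence. \citet{lee} bound the multiplier under regularity assumptions on the loss and cover hypotheses and multipliers jointly. \citet{sensr} and \citet{sensei} adapt this scheme to fairness. \citet{le} prove a different kind of guarantee on compact spaces by means of a lower bound on the multiplier. Closest to our work is that of \citet{birrell}, who also cover all $\lambda>0$. They work in the uniform norm, with a grid on a bounded interval and a separate estimate for large $\lambda$, and they assume Lipschitz losses and a bound on the finite values of the cost. From this literature we keep the reduction to an empirical process and the fact that the supremum over $x'$ does not increase uniform distances.

The third line concerns monotone random functions. Cutting an ordered family at equally spaced values of its mean is the classical device behind the Glivenko--Cantelli theorem; see also \citet[Example 2.11.16]{vw}. \citet{kleinberg} and \citet{nguyen} give finite-sample bounds for one monotone family, which here would correspond to one fixed model. \citet{calafiore} uses nested events to certify scenario decisions at all Wasserstein radii. Our contribution is to apply the classical device to the multiplier, at each point of a net of models. We have not seen it used in this way.

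\section{Generalization of the fair regularizer}
\label{sec:theory}

This section states the covering lemma and the theorem. The proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notation} The inputs $X_1,\dots,X_n$ are independent with law $P_X$, and $\hP_X$ is their empirical distribution. Put $R_\eps(h)\triangleq R_\eps(h;P_X)$, $\hR_\eps(h)\triangleq R_\eps(h;\hP_X)$ and $\|f\|_n^2\triangleq\frac1n\sum_if(X_i)^2$. We write $N(\mathcal A,\|\cdot\|,u)$ for the least number of closed balls of radius $u$ that cover $\mathcal A$. The centers need not lie in $\mathcal A$; requiring this in the definition of $J(\cD)$ below would only weaken the theorem. Define
\[
\cD\triangleq\{d_h:h\in\cH\},\qquad
\cF\triangleq\{r_\lambda(h,\cdot):h\in\cH,\ \lambda\ge0\},\qquad
J(\cD)\triangleq\int_0^\infty\!\sqrt{\log N(\cD,\|\cdot\|_\infty,u)}\,du.
\]

\begin{lemma}[sorting by the mean]
\label{lem:cover}
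For every sample and every $u>0$,
\[
N(\cF,\|\cdot\|_n,2u)\le\big(1+D_\cY^2/u^2\big)\,N(\cD,\|\cdot\|_\infty,u).
\]
\end{lemma}

\begin{theorem}
\label{thm:main}
Suppose $D_\cY$ and $J(\cD)$ are finite, and let $t\in(0,1)$.
\begin{enumerate}
\item[(a)] With probability at least $1-t$,
\[
\sup_{\eps>0}\,\sup_{h\in\cH}|\hR_\eps(h)-R_\eps(h)|\le\frac{48\big(J(\cD)+D_\cY\big)}{\sqrt n}+D_\cY\sqrt{\frac{\log(2/t)}{2n}}.
\]
\item[(b)] If $D_\cX<\infty$ and $\eps>0$, then with probability at least $1-t$,
\[
\sup_{h\in\cH}|\hR_\eps(h)-R_\eps(h)|\le\frac{48\big(J(\cD)+\frac1\eps D_\cX D_\cY\big)}{\sqrt n}+D_\cY\sqrt{\frac{\log(2/t)}{2n}}.
\]
\end{enumerate}
\end{theorem}

Part (b) is Theorem 3.1 of \citet{sensei}. (Their hypothesis reads $J(\mathcal G)<\infty$, a misprint for $J(\cD)<\infty$.) Part (a) is stronger whenever the budget can bind, that is, whenever $\eps<D_\cX$. It shows that a fairness certificate does not deteriorate as $\eps\to0$, and that an auditor may choose $\eps$ after seeing the data.

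\section{Summary and discussion}

The proof consists of a supporting line, a sort by sample means, and the textbook entropy bound for empirical processes. The shortest alternative we can assemble from the literature combines the duality proof of \citet{zhang} with the argument of \citet{lee} and \citet{sensei}. That route needs the same textbook bound. It must also bound the population and empirical multipliers, prove a Lipschitz estimate in $\lambda$, and cover a product space of models and multipliers. Lemma~\ref{lem:cover} replaces these steps. Since it ignores how the dual functions are parameterized, it also removes the factor $D_\cX/\eps$ and the assumption $D_\cX<\infty$.

\begin{thebibliography}{99}\small

\bibitem[Bertsekas and Shreve(1978)]{bs}
D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.

\bibitem[Birrell and Shen(2026)]{birrell}
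J.~Birrell and X.~Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871.

\bibitem[Blanchet and Murthy(2019)]{blanchet}
J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Mathematics of Operations Research}, 44(2), 2019.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Calafiore(2026)]{calafiore}
G.~C. Calafiore. Simultaneous risk certification and robustness to distributional shift for scenario decisions. arXiv:2612.41884.

\bibitem[Dudley(1967)]{dudley}
R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1(3), 1967.

\bibitem[Dwork et~al.(2012)]{dwork}
C.~Dwork, M.~Hardt, T.~Pitassi, O.~Reingold, and R.~Zemel. Fairness through awareness. In \emph{ITCS}, 2012.

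\bibitem[Gao and Kleywegt(2023)]{gao}
R.~Gao and A.~Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. \emph{Mathematics of Operations Research}, 48(2), 2023.

\bibitem[Kleinberg et~al.(2023)]{kleinberg}
R.~Kleinberg, R.~Paes Leme, J.~Schneider, and Y.~Teng. U-calibration: Forecasting for an unknown agent. arXiv:2307.00168.

\bibitem[Le and Malick(2024)]{le}
T.~Le and J.~Malick. Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981.

\bibitem[Lee and Raginsky(2018)]{lee}
J.~Lee and M.~Raginsky. Minimax statistical learning with Wasserstein distances. In \emph{NeurIPS}, 2018. arXiv:1705.07815.

\bibitem[Nguyen et~al.(2024)]{nguyen}
D.~T. Nguyen, R.~Pathak, A.~N. Angelopoulos, S.~Bates, and M.~I. Jordan. Data-adaptive tradeoffs among multiple risks in distribution-free prediction. arXiv:2403.19605.

\bibitem[van der Vaart and Wellner(1996)]{vw}
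A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Yurochkin et~al.(2020)]{sensr}
M.~Yurochkin, A.~Bower, and Y.~Sun. Training individually fair ML models with sensitive subspace robustness. In \emph{ICLR}, 2020. arXiv:1907.00020.

\bibitem[Yurochkin and Sun(2021)]{sensei}
M.~Yurochkin and Y.~Sun. SenSeI: Sensitive set invariance for enforcing individual fairness. In \emph{ICLR}, 2021. arXiv:2006.14168.

\bibitem[Zhang et~al.(2022)]{zhang}
L.~Zhang, J.~Yang, and R.~Gao. A short and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362.

\end{thebibliography}

\appendix
\section{Proofs}
\label{sec:proofs}

All statements are trivial if $D_\cY=0$, and they are invariant under rescaling of $d_\cY$. We therefore take $D_\cY=1$ and restate each result in this normalization. Then $0\le r_\lambda(h,x)\le1$, where the lower bound comes from $x'=x$.

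\subsection{Proof of the dual form in Section~\ref{sec:setting}}
\label{sec:dualproof}

\begin{restated}[Lemma~\ref{lem:dual}]
For $\eps>0$, $R_\eps(h;Q)=\min_{\lambda\ge0}\{\lambda\eps+\Ex_Q[r_\lambda(h,X)]\}$.
\end{restated}

\begin{proof}
Integrate $d_h(x,x')\le r_\lambda(h,x)+\lambda d_\cX(x,x')$ against a plan of cost at most $\eps$. This gives $R_\eps(h;Q)\le\lambda\eps+\Ex_Q[r_\lambda(h,X)]$ for every $\lambda\ge0$.

Conversely, $V(s)\triangleq R_s(h;Q)$ maps $[0,\infty)$ to $[0,1]$. It is nondecreasing, and it is concave because plans can be mixed. So it has a supporting line at $\eps$, with some slope $\lambda\ge0$. Put $g\triangleq d_h-\lambda d_\cX$. Every plan $\Pi$ of finite cost $s$ satisfies
\begin{equation}
\Ex_\Pi[g]\le V(s)-\lambda s\le V(\eps)-\lambda\eps.
\label{eq:support}
\end{equation}
Given $\eta>0$, choose a measurable $T$ with $g(x,T(x))\ge r_\lambda(h,x)-\eta$ for all $x$ (see below). Applying \eqref{eq:support} to the law of $(X,T(X))$, $X\sim Q$, gives
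\[
\lambda\eps+\Ex_Q[r_\lambda(h,X)]\le V(\eps)+\eta.
\]
If this plan has infinite cost, which requires $D_\cX=\infty$, first reset $T(x)$ to $x$ wherever $d_\cX(x,T(x))>m$. Letting $m\to\infty$ gives the same inequality by bounded convergence. Finally let $\eta\to0$.
\end{proof}

When $g$ is continuous, as Yurochkin and Sun assume for their dual form, let $T(x)$ be the first point of a fixed dense sequence that satisfies the required inequality. For merely Borel $g$, use the measurable selection theorem \citep[Propositions 7.47 and 7.50]{bs}. It states that if $g$ is a real Borel function on a product of Polish spaces and is bounded above, then $\sup_{x'}g(\cdot,x')$ is universally measurable and is attained within $\eta$ by a universally measurable $T$. Measures are completed where necessary.

\subsection{A textbook inequality}

The next bound is the usual combination of bounded differences, symmetrization and chaining \citep{dudley}, the same tools that \citet{lee} and \citet{sensei} quote. Nothing in it is specific to our problem. We recall the derivation only so that the constants can be checked.

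\begin{proposition}
\label{prop:textbook}
Let $\mathcal A$ be a countable class of measurable functions $\cX\to[0,1]$. Let $M$ be nonincreasing, with $N(\mathcal A,\|\cdot\|_n,s)\le M(s)$ for every sample and every $s>0$. Then with probability at least $1-t$,
\[
\sup_{f\in\mathcal A}\big|\Ex_{\hP_X}[f]-\Ex_{P_X}[f]\big|\le\frac{24}{\sqrt n}\int_0^{1/2}\!\sqrt{\log M(s)}\,ds+\sqrt{\frac{\log(2/t)}{2n}}.
\]
\end{proposition}

\begin{proof}
Let $Z_\pm\triangleq\sup_f\pm(\Ex_{\hP_X}[f]-\Ex_{P_X}[f])$. Changing one input changes $Z_\pm$ by at most $1/n$, so $Z_\pm>\Ex Z_\pm+a$ has probability at most $e^{-2na^2}$ \citep[Theorem 6.2]{blm}. Choose $a$ to make this $t/2$. By symmetrization \citep[Lemma 2.3.1 and its proof]{vw}, $\Ex Z_\pm\le2\Ex\sup_fS(f)$, where $S(f)\triangleq\frac1n\sum_i\sigma_if(X_i)$ with independent random signs $\sigma_i$.

Fix the sample. Let $s_k\triangleq2^{-k-1}$, and let $f_k$ be a center nearest to $f$ in a minimal $s_k$-cover, of size $N_k$. We take $f_0\equiv\frac12$. Then $\Ex_\sigma S(f_0)=0$ and $|S(f-f_k)|\le s_k\to0$. The links $f_k-f_{k-1}$ have norm at most $3s_k$, and there are at most $N_k^2$ of them. Over $m$ functions of norm at most $b$, the expected maximum of $S$ is at most $b\sqrt{2(\log m)/n}$ \citep[Section 2.5]{blm}. Hence
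\[
\Ex_\sigma\sup_fS(f)\le\sum_{k\ge1}6s_k\sqrt{\frac{\log N_k}{n}}
=\frac{12}{\sqrt n}\sum_{k\ge1}(s_k-s_{k+1})\sqrt{\log N_k}
\le\frac{12}{\sqrt n}\int_0^{1/2}\!\sqrt{\log M(s)}\,ds.\qedhere
\]
\end{proof}

Countability is no restriction for $\cF$. The class $\cD$ is separable because $J(\cD)<\infty$. Also, $r_\lambda(h,x)$ is $1$-Lipschitz in $d_h$ and, as a supremum of nonincreasing continuous functions, right-continuous in $\lambda$. By bounded convergence, the supremum over $\cF$ equals the supremum over rational $\lambda$ and a countable dense subset of $\cD$.

\subsection{Proofs of the generalization results in Section~\ref{sec:theory}}

\begin{restated}[Lemma~\ref{lem:cover}]
$N(\cF,\|\cdot\|_n,2u)\le(1+u^{-2})\,N(\cD,\|\cdot\|_\infty,u)$.
\end{restated}

\begin{proof}
Let $g$ be a center of a minimal $u$-cover of $\cD$. We may clip $g$ to $[0,1]$ and set it to zero on the diagonal, since this moves it no farther from any $d_h$. Define
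\[
g_\lambda(x)\triangleq\sup_{x'}\{g(x,x')-\lambda d_\cX(x,x')\}\in[0,1].
\]
For every $h$ and $\lambda$,
\begin{equation}
\|r_\lambda(h,\cdot)-g_\lambda\|_\infty\le\|d_h-g\|_\infty.
\label{eq:contract}
\end{equation}
It therefore suffices to cover $\{g_\lambda:\lambda\ge0\}$ by at most $1+u^{-2}$ balls of $\|\cdot\|_n$-radius $u$.

If $\lambda\le\mu$, then $0\le g_\lambda-g_\mu\le1$, and so
\begin{equation}
\|g_\lambda-g_\mu\|_n^2\le\Ex_{\hP_X}[g_\lambda]-\Ex_{\hP_X}[g_\mu].
\label{eq:key}
\end{equation}
Sort the $g_\lambda$ into groups by the integer part of $u^{-2}\Ex_{\hP_X}[g_\lambda]$. There are at most $1+u^{-2}$ groups, and by \eqref{eq:key} each has diameter at most $u$.
\end{proof}

\begin{restated}[Theorem~\ref{thm:main}]
Let $a\triangleq\sqrt{\log(2/t)/(2n)}$. Each of the following holds with probability at least $1-t$:
\begin{enumerate}
\item[(a)] $\sup_{\eps>0}\sup_h|\hR_\eps(h)-R_\eps(h)|\le48(J(\cD)+1)/\sqrt n+a$;
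\item[(b)] $\sup_h|\hR_\eps(h)-R_\eps(h)|\le48(J(\cD)+D_\cX/\eps)/\sqrt n+a$, for any given $\eps>0$.
\end{enumerate}
\end{restated}

\begin{proof}
The minima of two functions differ by at most the uniform distance between the functions. So Lemma~\ref{lem:dual} gives, for all $h$ and $\eps>0$,
\begin{equation}
|\hR_\eps(h)-R_\eps(h)|\le\sup_{f\in\cF}\big|\Ex_{\hP_X}[f]-\Ex_{P_X}[f]\big|.
\label{eq:reduce}
\end{equation}
By Lemma~\ref{lem:cover}, Proposition~\ref{prop:textbook} applies to $\cF$ with $M(s)=(1+4/s^2)N(\cD,\|\cdot\|_\infty,s/2)$. Since $\log(1+y^2)\le y$ for $y\ge0$,
\[
\int_0^{1/2}\!\sqrt{\log M(s)}\,ds\le2J(\cD)+\int_0^{1/2}\!\sqrt{2/s}\,ds=2J(\cD)+2.
\]
This proves (a), and hence (b) when $\eps\le D_\cX$.

If $\eps>D_\cX$, then $\lambda\eps+r_\lambda\ge r_0$, so both minima are attained at $\lambda=0$. Thus \eqref{eq:reduce} holds with $\cF$ replaced by $\{r_0(h,\cdot):h\in\cH\}$. By \eqref{eq:contract}, Proposition~\ref{prop:textbook} applies to this class with $M(s)=N(\cD,\|\cdot\|_\infty,s)$. It gives the bound $24J(\cD)/\sqrt n+a$, which implies (b).
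\end{proof}

\end{document}
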